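# Polynomial-Time Reward Learning from Scored Trajectories Amplifies Scoring Error by Nearly $k^{2/3}$ under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can learn a reward function that is linear in $k$ features from the scores an expert gives to its trajectories. If every score is accurate to within $\delta$, then $3k$ well-chosen trajectories are known to yield a policy that loses only $O(\delta\sqrt k)$ in value. We show that, under the randomized Exponential Time Hypothesis, no efficient learner has this guarantee. Every polynomial-time learner loses $\delta k^{2/3}/\mathrm{polylog}\,k$ in the worst case, even if it knows the Markov decision process, chooses trajectories adaptively, and requests as many scores as its running time allows. The hard processes are deterministic and have two actions, one-hot features, and a number of states quasi-polynomial in $k$. The expert's only error is rounding. Under the same hypothesis, the bound extends to the selection of informative trajectories and to misspecified linear bandits on the paths of a graph.

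## Introduction

People can often grade behavior that they could neither program nor demonstrate. This makes scores an attractive way to tell a planning agent what to do. Scores are coarse, however: a judge reports one of a limited number of grades, and differences smaller than a grade are lost. An agent that generalizes from the graded trajectories to all others may magnify this error considerably.

Distance Minimization Inverse Reinforcement Learning (DM-IRL) fits a linear reward to trajectory scores by regression and then solves the resulting Markov Decision Process (MDP) (El Asri, Laroche, and Pietquin 2013). Burchfiel, Tomasi, and Parr (2016) bound its error through a coefficient $\alpha$ that measures how far the learner must extrapolate from the scored trajectories. They also argue that informative trajectories are hard to produce, by proving that it is strongly NP-hard to reach a prescribed feature expectation.

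That result does not limit the quality of the learned policy. Its reduction concerns deterministic stationary policies, whereas a randomized policy with prescribed feature expectations can be found by linear programming. Moreover, a learner has no need to reach any particular target. We ask whether computation limits learning itself, whatever trajectories and estimator the learner uses.

We prove that it does, assuming the randomized Exponential Time Hypothesis (rETH). With unlimited computation, scoring error is amplified by $O(\sqrt k)$. For every learner that runs in time polynomial in the size of the MDP, the worst-case amplification is at least $k^{2/3}/\mathrm{polylog}\,k$. On our instances, which have size quasi-polynomial in $k$, a scale of $O(\sqrt k)$ evenly spaced grades carries enough information to earn 99 percent of the optimal value. Yet no efficient learner can be sure of earning more than one percent from a scale of $k^{2/3}/\mathrm{polylog}\,k$ grades.

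## Related Work

The closest results concern misspecified linear bandits, in which each trajectory plays the role of an arm. Building on Du et al. (2020), Lattimore, Szepesvári, and Weisz (2020) show that $Q$ queries can leave an amplification of order $\sqrt{k/\log Q}$, and that optimal design attains $O(\sqrt k)$. Volumetric spanners attain it with $O(k)$ queries (Hazan and Karnin 2016; Bhaskara, Mahabadi, and Vakilian 2023). These constructions are efficient when the arms are listed, but an MDP has exponentially many trajectories. Barycentric spanners need only a planner and give $O(k)$ (Awerbuch and Kleinberg 2008). We know of no earlier lower bound exceeding $\sqrt k$ for explicitly given MDPs. Table 1 summarizes the bounds.

Other computational lower bounds address different models. Eisenbrand et al. (2026) show that, for a symmetric convex body given by an oracle, one cannot efficiently find polynomially many points whose hull approximates it within $O(\sqrt k)$. Bansal and Xu (2026) prove hardness for particular design criteria under partition constraints. Kane et al. (2022) separate statistical from computational efficiency in reinforcement learning, using implicitly described MDPs of exponential size. Our MDP is written out in full, and planning in it is a longest-path computation in an acyclic graph.

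Our proof borrows several tools. Lemma 1 uses the standard certificate that a polynomial vanishes on a grid (Alon 1999; Ben-Sasson and Sudan 2008). Lemma 2 adapts the plane-versus-plane analysis of Raz and Safra (1997), with an exchange argument from Gyárfás, Hubenko, and Solymosi (2002). The use of subexponentially many local views follows Aaronson, Impagliazzo, and Moshkovitz (2014). Lemma 3 applies Maurey's sampling method at several scales, as in restricted isometry proofs (Rudelson and Vershynin 2008; Haviv and Regev 2016). Hiding a reward behind answers of zero is the device of the statistical lower bounds above. Our contribution is a construction in which every trajectory likely to reveal the reward also certifies that a formula is satisfiable.

Table 1: Worst-Case Policy Loss Divided by $\delta$

| LEARNER | BOUND | SOURCE |
|---|---|---|
| Any computation, $Q$ scores | $\Omega(\sqrt{k/\log Q})$ | Lattimore, Szepesvári, and Weisz |
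| Any computation, $3k$ scores | $O(\sqrt k)$ | Volumetric spanners |
| Polynomial time, $k$ scores | $O(k)$ | Barycentric spanners |
| Polynomial time, no other limit on scores | $\Omega(k^{2/3}/\mathrm{polylog}\,k)$ under rETH | Theorem 1 |

## Method

We consider finite MDPs in which every episode ends within $H$ steps. We take the discount factor to be $\gamma=1$ and treat discounting after Theorem 1. Each state $s$ has known features $\boldsymbol\phi(s)\in\mathbb R^k$ and reward $\mathbf w^T\boldsymbol\phi(s)$, where $\mathbf w$ is unknown. The features are *one-hot* if each state has exactly one of $k$ types, such as terrain classes, and $\boldsymbol\phi(s)$ is the indicator of that type.

A *trajectory* $\tau$ is any feasible sequence of consecutive states, and it may begin and end anywhere. Its accrued features are $\boldsymbol\psi(\tau)=\sum_{s\in\tau}\boldsymbol\phi(s)$, and its true score is $\mathbf w^T\boldsymbol\psi(\tau)$. A policy $\pi$ has expected accrued features $\boldsymbol\mu(\pi)$ over a full episode and value $V_\pi=\mathbf w^T\boldsymbol\mu(\pi)$. Its *loss* is $V^*-V_\pi$, where $V^*$ is the optimal value.

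A *learner* receives the transition table, the features, and $\delta>0$. It submits trajectories adaptively, receives for each a score within $\delta$ of the true one, and returns a policy. It may be randomized. Polynomial time means polynomial in the length of this input.

### Learning from Noisy Scores

We first recall what is possible without a limit on computation. Let the rows of $M$ be the accrued features of the scored trajectories, and define

$$\alpha(M)=\max_\pi\ \min\{\|\mathbf a\|_1 : M^T\mathbf a=\boldsymbol\mu(\pi)\}.$$

Theorem 1 of Burchfiel, Tomasi, and Parr (2016) shows that weights with maximum regression residual $\epsilon$ evaluate every policy to within $\alpha(M)(\delta+\epsilon)$. For $L_\infty$ regression we have $\epsilon\le\delta$, so the policy returned by DM-IRL satisfies

$$V^*-V_\pi\le4\alpha(M)\delta. \tag{1}$$

Every finite subset of $\mathbb R^k$ contains at most $3k$ vectors that express each of its members with coefficients of Euclidean norm at most 1 (Bhaskara, Mahabadi, and Vakilian 2023, Theorem 3.6). Each $\boldsymbol\mu(\pi)$ is an average of vectors $\boldsymbol\psi(\tau)$. Hence some $3k$ trajectories have $\alpha(M)\le\sqrt{3k}$ and give loss at most $4\delta\sqrt{3k}$.

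### Encoding a Formula on Planes

The rETH asserts that, for some $a>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{an})$. By sparsification (Impagliazzo, Paturi, and Zane 2001) and the splitting of variables into copies (Tovey 1984), it rules out time $2^{o(n)}$ even when every clause has one to three literals and every variable occurs at most three times.

Fix such a formula. All estimates below assume that $n$ is sufficiently large. Set

$$h=\lceil n^{1/12}\rceil,\qquad d=12h,\qquad q=4^{\lceil n^{1/24}\rceil},\qquad m=q^{3/2}.$$

Let $\mathbb F$ be the field with $q$ elements. Choose $G\subset\mathbb F$ of size $h$, and let $\Gamma=G^3$ and $K=|\Gamma|$. Note that $n\le K^4$.

We arrange the formula in an array whose rows and columns are indexed by $\Gamma$. Assign at most $K^3$ variables to each row. The *pattern* of a clause is the sequence of rows of its literals. Spread the clauses of each pattern as evenly as possible over the columns. Each occurrence of a variable in a clause now belongs to one cell.

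A row contains at most $3K^3$ occurrences. It appears in at most $6K^2$ pairs consisting of a pattern and a position, and uneven division adds at most one occurrence to a cell for each pair. Thus $b=9K^2$ slots per cell are enough to give every occurrence its own slot.

Fill the slots with elements of $\mathbb F$, obtaining $X(g,g')\in\mathbb F^b$ for $g,g'\in\Gamma$. The *row equations* say that slots of the same variable are equal. The *column equations* say, for each clause, that $\prod_j(X_j-v_j)=0$. Here $X_j$ is the slot of its $j$th literal, and $v_j\in\{0,1\}$ is the value that satisfies that literal. These equations have a solution exactly when the formula is satisfiable, since a variable whose value is outside $\{0,1\}$ can be set arbitrarily.

Let $\Phi_g(u,v)\in\mathbb F^{2Kb}$ list the equations of row $g$ evaluated on $u\in\mathbb F^{Kb}$ and those of column $g$ evaluated on $v\in\mathbb F^{Kb}$, padded with zeros. It has degree at most 3. Let $L_g$ be the polynomial of degree less than $h$ in each of three variables that is 1 at $g$ and 0 on the rest of $\Gamma$. Let $Z(t)=\prod_{a\in G}(t-a)$.

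We consider polynomial maps

$$P=(U,V,W_1,W_2,W_3,Y):\mathbb F^3\to\mathbb F^c$$

of total degree at most $d$. The blocks $U=(U_g)_{g\in\Gamma}$ and $V=(V_g)_{g\in\Gamma}$ have $b$ coordinates for each $g$. Each $W_i$ has $2Kb$ coordinates and $Y$ has $K^3$, so $c=O(h^9)$. The constraints are

$$\sum_g L_g(x)\,\Phi_g(U(x),V(x))=\sum_{i=1}^3Z(x_i)W_i(x), \tag{2}$$

$$\sum_gL_g(y)U_g(x)=\sum_gL_g(x)V_g(y). \tag{3}$$

Both have degree at most $4d$ in $(x,y)$. Neither involves $Y$, which will be used to hide the reward.

**Lemma 1.** *The formula is satisfiable if and only if some $P$ of degree at most $d$ satisfies (2) and (3) for all $x,y\in\mathbb F^3$.*

Proof: Given $P$, equation (3) at $(g,g')$ allows us to define $X(g,g')=U_{g'}(g)=V_g(g')$. Then $U(g)$ is row $g$ of $X$ and $V(g)$ is column $g$. Equation (2) at $g$ says that they satisfy their equations.

Conversely, given a solution $X$, put

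$$U_{g'}(x)=\sum_gL_g(x)X(g,g'),\qquad V_g(y)=\sum_{g'}L_{g'}(y)X(g,g').$$

Then (3) holds. The left side of (2) has degree at most $12h=d$ and vanishes on $\Gamma$. Divide it successively by $Z(x_1)$, $Z(x_2)$, and $Z(x_3)$, and take the quotients as the $W_i$. The remainder has degree less than $h$ in each variable and vanishes on $\Gamma$, so it is zero. $\square$

By a *plane* we mean the graph $x_3=\ell(x_1,x_2)$ of an affine function $\ell$. There are $q^3$ planes, and each point lies on $q^2$ of them. A *label* for a plane $p$ is a map $f:p\to\mathbb F^c$, of degree at most $d$ in $(x_1,x_2)$, that satisfies (2) and (3) for all $x,y\in p$. A *labeling* $\mathbf f=(f_p)$ gives each plane a label or leaves it *blank*.

Let $\Lambda$ count the pairs consisting of a plane and a label or blank. Then

$$\Lambda\le q^3\big(1+q^{c(d+1)^2}\big)=2^{O(h^{11}\log q)}=2^{O(n^{23/24})}. \tag{4}$$

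All these pairs can be listed in time $2^{O(n^{23/24})}$.

**Lemma 2.** *Suppose the formula is unsatisfiable, and fix a labeling. Choose a uniform point $x$ and two independent uniform planes $p,p'$ through it. The probability that both are labeled and $f_p(x)=f_{p'}(x)$ is at most $n/\sqrt q$.*

Proof: Form a graph on the labeled planes, joining two distinct planes when their labels agree on their entire, possibly empty, intersection. Let $\beta=(d+1)/q$.

*Nonadjacent vertices have at most $\beta q^3$ common neighbors.* Two nonadjacent planes meet in a line, and their labels agree on at most $d$ of its points. A common neighbor either misses the line or contains one of those points. At most $q^2$ planes miss the line, and $q^2$ contain each point.

*Every clique $C$ has at most $5\beta q^3$ vertices.* Call $p$ generic for $p_1,\dots,p_j$ if it meets them in $j$ distinct lines. A plane that is not generic is parallel or equal to some $p_i$, or contains a line $p_i\cap p_{i'}$. For distinct $p_1,\dots,p_j$ with $j\le d+1$, there are at most $E=2(d+1)^2q$ such planes. We may assume $|C|>E$, and so we can choose $p_1,\dots,p_{d+1}\in C$ with each generic for its predecessors.

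Suppose that $P$ has degree at most $d$ and agrees with the labels of $p_1,\dots,p_j$. Let $p\in C$ be generic for these planes, and let $e_i=0$ be the equation of $p_i$. The difference $f_p-P|_p$ vanishes on $j$ distinct lines. Since $d<q$,

$$f_p-P|_p=J\cdot\prod_{i\le j}e_i|_p$$

for a polynomial map $J(x_1,x_2)$ of degree at most $d-j$, with $J=0$ if $j=d+1$. The map $P+J\prod_{i\le j}e_i$ has degree at most $d$ and agrees with the labels of $p_1,\dots,p_j$ and $p$. Starting from $P=0$, we obtain a map that agrees with the labels of $p_1,\dots,p_{d+1}$. The case $j=d+1$ shows that it agrees with all but $E$ labels in $C$.

By Lemma 1, this map violates (2) or (3). Hence some nonzero polynomial in $(x,y)$ of degree at most $4d$ vanishes on $p\times p$ for at least $|C|-E$ planes. Two independent uniform points on a uniform plane are within total variation distance $q^{-2}$ of a uniform pair, because their third coordinates are independent and uniform whenever $(x_1,x_2)\ne(y_1,y_2)$. The Schwartz–Zippel bound gives

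$$(|C|-E)/q^3\le4d/q+q^{-2},$$

and therefore $|C|\le5\beta q^3$.

*There are at most $8\sqrt\beta\,q^6$ edges.* Otherwise, repeatedly deleting vertices of small degree leaves a nonempty induced subgraph of minimum degree greater than $8\sqrt\beta\,q^3$. Let $I$ be a largest independent set of this subgraph, and let $t=\lceil\beta^{-1/2}\rceil$. If $|I|\ge t$, the neighborhoods of $t$ members of $I$ cover at least

$$\big(8t\sqrt\beta-t^2\beta/2\big)q^3\ge6q^3$$

vertices, which is impossible. So $|I|\le\beta^{-1/2}$, and any $p\in I$ has at least $7\sqrt\beta\,q^3$ neighbors that are adjacent to no other member of $I$. These neighbors form a clique, since two nonadjacent ones could replace $p$ and enlarge $I$. This contradicts the bound on cliques.

Finally, there are $q^7$ equally likely triples $(x,p,p')$. Among the agreeing triples, at most $q^5$ have $p=p'$, at most $16\sqrt\beta\,q^7$ have adjacent planes, and at most $dq^6$ have distinct nonadjacent planes. The probability is at most $17\sqrt\beta\le n/\sqrt q$. $\square$

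### Constructing the MDP

A *probe* is a pair $\omega=(x,\lambda)$, where $x\in\mathbb F^3$ and $\lambda:\mathbb F^c\to\mathbb F_2$ is $\mathbb F_2$-linear. Let $\chi_{p,f}(\omega)=(-1)^{\lambda(f(x))}$ if $x\in p$ and $f$ is not blank, and let it be 0 otherwise. For a labeling $\mathbf f$, define

$$\Psi_{\mathbf f}(\omega)=q^{-2}\sum_p\chi_{p,f_p}(\omega)\in[-1,1].$$

The average of $(-1)^{\lambda(u)+\lambda(v)}$ over $\lambda$ is 1 if $u=v$ and 0 otherwise. Thus $\mathbb E_\omega\Psi_{\mathbf f}(\omega)^2$ is exactly the probability in Lemma 2.

Build an MDP as follows:

1) Draw $m$ independent uniform probes $\omega_i=(x^{(i)},\lambda_i)$.
2) Use one-hot features with $k=2m+1$ types, named $0$ and $i^+,i^-$ for $1\le i\le m$.
3) For each plane $p$, create a complete binary tree of depth $\lceil\log_2\Lambda\rceil$ whose states have type 0. The two actions lead to the two children. Assign the labels of $p$ and the blank to the leaves, using each at least once.
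4) Follow each leaf, assigned $f$, by a chain of $m$ states along which both actions move forward. The $i$th state has type $i^+$, $i^-$, or $0$ according as $\chi_{p,f}(\omega_i)$ is $1$, $-1$, or $0$.
5) Order the planes. Start at the first root, connect the chains of each plane to the next root, and end the episode after the last plane.
6) Set $\delta=4n^2q^{5/2}$.

We have $q=\Theta(k^{2/3})$ and $n=\Theta(\log^{24}k)$. The horizon is $O(q^3m)=O(k^3)$. By (4), the size of the MDP and the time to build it are $2^{O(n^{23/24})}=\exp(O(\log^{23}k))$.

A trajectory $\tau$ determines a labeling $\mathbf f$: use the labels whose chains it traverses completely, and leave all other planes blank. Write

$$\mathbf z(\tau)=(\Psi_{\mathbf f}(\omega_1),\dots,\Psi_{\mathbf f}(\omega_m)).$$

Call $\tau$ *balanced* if $\|\mathbf z(\tau)\|_2^2\le n^3q$. This can be checked in time polynomial in the size of the MDP.

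### Trajectories of an Unsatisfiable Formula

Lemma 2 bounds the expectation of $\|\mathbf z\|_2^2$ for a fixed labeling. The learner chooses its trajectories after seeing the features, so we need a bound for all labelings at once.

**Lemma 3.** *If the formula is unsatisfiable, then with probability $1-o(1)$ over the probes, every trajectory is balanced.*

Proof: Consider the scales $\rho=2^{-j}$ for $0\le j\le\log_2q$. For each scale put $t=nq/\rho^2$, and let $\mathcal A_\rho$ be the family of functions

$$A=\frac qt\sum_{l=1}^t\chi_{p_l,f_l}.$$

This family does not depend on the probes and has at most $\Lambda^t\le2^{nt}$ members.

For fixed $A$, the count $B_A=|\{i:|A(\omega_i)|\ge\rho/2\}|$ is binomial, so $\mathbb E\,2^{B_A}\le4^{\mathbb EB_A}$. By Markov's inequality,

$$B_A\le2m\Pr_\omega[\,|A(\omega)|\ge\rho/2\,]+2nt \tag{5}$$

except with probability $2^{-2nt}$. With probability $1-o(1)$, therefore, (5) holds for all scales and all $A$. Fix probes with this property.

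Now fix a labeling and a scale, and write $\Psi=\Psi_{\mathbf f}$. Sample $t$ independent uniform planes, and form $A$ from their labels or blanks. At each $\omega$, the term $q\chi_{p,f_p}(\omega)$ has mean $\Psi(\omega)$, magnitude at most $q$, and second moment at most $q$. Bernstein's inequality gives

$$\Pr[\,|A(\omega)-\Psi(\omega)|>\rho/4\,]\le2e^{-t\rho^2/(48q)}=2e^{-n/48}.$$

Since $4me^{-n/48}<1$, a union bound and Markov's inequality give an $A\in\mathcal A_\rho$ that is within $\rho/4$ of $\Psi$ at all $m$ chosen probes, and also at all but a $1/m$ fraction of all probes. For this $A$, Lemma 2 yields

$$m\Pr_\omega[\,|A|\ge\rho/2\,]\le m\Pr_\omega[\,|\Psi|\ge\rho/4\,]+1\le\frac{16mn}{\rho^2\sqrt q}+1=\frac{16nq}{\rho^2}+1.$$

Substituting into (5),

$$|\{i:|\Psi(\omega_i)|\ge\rho\}|\le B_A\le3n^2q/\rho^2.$$

The coordinates with magnitude in $[\rho,2\rho)$ thus contribute at most $12n^2q$ to $\|\mathbf z\|_2^2$. Those with magnitude below $1/q$ contribute at most 1 in total. Summing over scales gives $\|\mathbf z\|_2^2=O(n^2q\log q)\le n^3q$. $\square$

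### Hiding the Reward

Suppose now that the formula is satisfiable, and fix a map $P$ as in Lemma 1. Replacing its last block by any polynomial map $Y$ of degree at most $d$ gives another solution $P^Y$. The possible $Y$ form a vector space of dimension $K^3\binom{d+3}{3}\ge2n$. Define $\boldsymbol\sigma^Y\in\{-1,1\}^m$ by

$$\sigma_i^Y=(-1)^{\lambda_i(P^Y(x^{(i)}))}.$$

Let $\mathbf w^Y$ give reward $\sigma_i^Y$ to type $i^+$, reward $-\sigma_i^Y$ to type $i^-$, and reward 0 to type 0.

A full episode has score $q^2\langle\boldsymbol\sigma^Y,\mathbf z(\tau)\rangle$. An arbitrary trajectory contains at most two partial chains, so

$$\big|(\mathbf w^Y)^T\boldsymbol\psi(\tau)-q^2\langle\boldsymbol\sigma^Y,\mathbf z(\tau)\rangle\big|\le2m. \tag{6}$$

No trajectory visits more than $q^2m$ states of nonzero reward. The episode that labels every plane by the restriction of $P^Y$ has $\mathbf z=\boldsymbol\sigma^Y$. Hence

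$$V^*=q^2m, \tag{7}$$

and every true score lies in $[-V^*,V^*]$.

The learner has time to try every label of a plane. We therefore need the chance that a balanced trajectory reveals the reward to be smaller than every inverse polynomial in $\Lambda$.

**Lemma 4.** *If the formula is satisfiable, then with probability $1-o(1)$ over the probes, every $\mathbf z\in[-1,1]^m$ satisfies*

$$\Pr_Y\Big[\,|\langle\boldsymbol\sigma^Y,\mathbf z\rangle|>2\big(n\sqrt q+\sqrt{2n}\,\|\mathbf z\|_2\big)\Big]\le4^{-n},$$

*where $Y$ is uniform.*

Proof: For $I\subseteq\{1,\dots,m\}$, let

$$a_I=\mathbb E_Y\prod_{i\in I}(-1)^{\lambda_i(0,Y(x^{(i)}))}.$$

This is the average of a character of an additive group, so $a_I\in\{0,1\}$. By linearity of the $\lambda_i$, we have $|\mathbb E_Y\prod_{i\in I}\sigma_i^Y|=a_I$.

Suppose $|I|=j\le2n$. A nonzero $Y$ vanishes on at most a $d/q$ fraction of the points. Averaging over the independent probes gives

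$$\mathbb E\,a_I=\mathbb E_Y\big(\Pr_x[Y(x)=0]\big)^j\le(d/q)^j+q^{-2n}\le2(d/q)^j.$$

Let $N_j$ count the ordered $j$-tuples of distinct indices whose underlying set has $a_I=1$. Then $N_0=1$ and

$$\mathbb EN_j\le2(md/q)^j=2(d\sqrt q)^j.$$

By Markov's inequality, $N_j\le(n\sqrt q)^j$ for all $j\le2n$, except with probability at most $\sum_{j\ge1}2(d/n)^j=o(1)$. Fix probes with this property.

Expand $\mathbb E_Y\langle\boldsymbol\sigma^Y,\mathbf z\rangle^{2n}$ as a sum over sequences of $2n$ indices. In each sequence, mark the first occurrence of every index that appears an odd number of times. A sequence with $j$ marked positions contributes only if its marked indices form a tuple counted by $N_j$. Bound the factors $|z_i|$ at those positions by 1.

The remaining $2n-j$ positions can be paired so that paired indices are equal. There are at most $(2n)^{(2n-j)/2}$ pairings, and summing over the indices of one pairing gives $\|\mathbf z\|_2^{2n-j}$. Consequently,

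$$\mathbb E_Y\langle\boldsymbol\sigma^Y,\mathbf z\rangle^{2n}\le\sum_{j=0}^{2n}\binom{2n}{j}N_j\big(\sqrt{2n}\,\|\mathbf z\|_2\big)^{2n-j}\le\big(n\sqrt q+\sqrt{2n}\,\|\mathbf z\|_2\big)^{2n}.$$

Markov's inequality completes the proof. $\square$

The two terms in this bound explain the exponent. Ignoring factors of $n$, a balanced trajectory can gain about $m/q$ by guessing the correct label of one plane, and about $\sqrt q$ by chance correlation. The optimal trajectory gains $m$. Taking $m=q^{3/2}$ equates the first two quantities and leaves a ratio of $m^{2/3}$.

### Hardness of Learning from Rounded Scores

**Theorem 1.** *Assume rETH. For every randomized polynomial-time learner, there are instances with arbitrarily large $k$ such that:*

1) *The MDP is deterministic, with two actions, one-hot features, rewards in $\{-1,0,1\}$, horizon $O(k^3)$, and $\exp(O(\log^{23}k))$ states.*
2) *All true scores lie in $[-V^*,V^*]$, the expert rounds them to the nearest multiple of $2\delta$, and*
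$$V^*/\delta=\Theta\big(k^{2/3}/\log^{48}k\big).$$
3) *With probability at least $0.99$, the learner's policy has value at most $V^*/100$.*

*In particular, the loss is $\Omega(\delta k^{2/3}/\log^{48}k)$ with probability at least $0.99$.*

Proof: Consider the instances built from satisfiable formulas, with rewards $\mathbf w^Y$ and the rounding expert. They have properties 1 and 2, since (7) gives $V^*/\delta=q/(4n^2)$. Suppose that, on all such instances with $n$ large, some learner earns more than $V^*/100$ with probability greater than $0.01$. We use it to decide satisfiability.

Given a formula, build the MDP and run the learner, answering every query with 0. These are the correct answers for $\mathbf w=\mathbf 0$, so the learner respects its time bound. Accept if it submits a trajectory that is not balanced. The whole procedure takes time $2^{O(n^{23/24})}$. By Lemma 3, it accepts an unsatisfiable formula with probability $o(1)$.

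Suppose the formula is satisfiable, and fix probes for which Lemma 4 holds. Fix any random bits of the learner for which the simulation does not accept. The simulated run then consists of $Q=2^{o(n)}$ balanced trajectories and an output policy $\pi$, none of which depends on $Y$.

For each of these trajectories, Lemma 4 and (6) show that its true score has magnitude at most

$$2q^2\big(n\sqrt q+\sqrt2\,n^2\sqrt q\big)+2m<4n^2q^{5/2}=\delta$$

for all but a $4^{-n}$ fraction of $Y$. Such a score rounds to 0.

Next, let $\bar{\mathbf z}\in[-1,1]^m$ be the expectation of $\mathbf z(\tau)$ over an episode of $\pi$. Applying Lemma 4 to $\bar{\mathbf z}$ gives

$$V_\pi=q^2\langle\boldsymbol\sigma^Y,\bar{\mathbf z}\rangle\le2q^2\big(n\sqrt q+\sqrt{2nm}\big)\le V^*/100$$

for all but a $4^{-n}$ fraction of $Y$.

Thus, for all but a $(Q+1)4^{-n}=o(1)$ fraction of $Y$, the run with the real expert coincides query by query with the simulation and returns a policy of value at most $V^*/100$. Averaging over $Y$ and the learner's random bits,

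$$0.01<\Pr[V_\pi>V^*/100]\le\Pr[\text{the simulation accepts}]+o(1).$$

A satisfiable formula is therefore accepted with probability at least $0.01-o(1)$. A constant number of independent repetitions decides satisfiability with bounded error in time $2^{o(n)}$, contradicting rETH. $\square$

The bound on the loss survives discounting. Taking $\gamma=1-H^{-2}$ changes every score by less than 1, which the estimates above absorb. If submitted trajectories must begin at the start state, any fixed rational $\gamma\in(0,1)$ can be used instead, by multiplying the features at depth $t$ by $\gamma^{-t}$.

### Hardness of Choosing Informative Trajectories

**Corollary 1.** *Assume rETH. No randomized polynomial-time algorithm can produce, for every MDP and with probability at least $1/2$, a list of trajectories with $\alpha(M)=O(k^{2/3}/\log^{49}k)$. The list may have any polynomial length.*

Proof: Have the expert score the list, and run DM-IRL with $L_\infty$ regression. On the instances of Theorem 1, inequality (1) gives loss $o(V^*)$ with probability at least $1/2$, contradicting property 3. $\square$

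**Corollary 2.** *Assume rETH, and fix $a>0$. Consider bandits whose arms are the source-to-sink paths of an acyclic graph with $k$-dimensional vertex features and description length $N$. Rewards lie in $[-1,1]$ and are within $\delta$ of a linear function of the summed features. Even with noiseless observations, no algorithm running in time $\mathrm{poly}(N,T)$ guarantees expected regret*

$$\mathrm{poly}(N)\,T^{1-a}+O\big(\delta Tk^{2/3}/\log^{49}k\big)$$

*over $T$ rounds.*

Proof: Take the instances of Theorem 1 and divide the rounded scores by $2V^*$, a number determined by $k$. The misspecification becomes $O(k^{-2/3}\log^{48}k)$. If $T$ is a sufficiently large polynomial in $N$, the stated regret is $o(T)$. By Markov's inequality, the highest-scoring path played then has true value $(1-o(1))V^*$ with probability $1-o(1)$. Returning this path as a policy contradicts property 3. $\square$

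## Discussion and Conclusions

In every MDP, some $3k$ trajectories allow regression to learn with error amplification $O(\sqrt k)$. Under rETH, an efficient learner can be forced to do worse by a factor of nearly $k^{1/6}$. Changing the estimator, adapting to earlier scores, and asking for polynomially more of them do not remove this factor. The difficulty is already present when the dynamics are known, the reward model is exact, and the expert is perfectly consistent.

The result has two limitations. We do not prove that $2/3$ is the optimal exponent for polynomial-time learners. Also, our MDPs have quasi-polynomially many states, so the theorem does not exclude a better guarantee when the number of states is bounded by a fixed polynomial in $k$.
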